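# Softmax Attention Leaks Hidden States: Cryptanalytic Extraction of Deep Transformers with Worst-Case ReLU Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptanalytic extraction has recently reached multi-layer Transformers, but the known attacks need non-degenerate feedforward networks (FFNs). Such a restriction looks unavoidable, because a stack of adversarially chosen ReLU FFNs can compute a pseudorandom function.

We show that softmax attention removes this obstacle. We study residual multi-head Transformers of any depth, with biased ReLU FFNs and without normalization. We assume an explicit regularity condition, which holds after an arbitrarily small random perturbation of the attention weights and of one scalar gain per layer. From finite-precision last-token outputs, a deterministic polynomial-time algorithm recovers all attention weights and the exact hidden state of every layer on any chosen token, up to a fixed change of basis.

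This reduces deep extraction to the extraction of single hidden layers. If the residual FFNs are monotone, for instance when each branch has norm product below one, we extract the model under every distribution of input sequences, with no general-position assumption on the neurons. If the neurons are live and do not cancel, we recover all canonical parameters exactly, without monotonicity. Attention is essential here: assuming one-way functions, some models that we extract are cryptographically secure against all length-one queries.

**Keywords:** Cryptanalysis · Model extraction · Deep Transformers · Softmax attention · ReLU networks.

## 1 Introduction

Cryptanalytic extraction treats the weights of a network as a key to be recovered from chosen queries. For ReLU networks, the attack of Carlini, Jagielski and Mironov [8] and its successors [7] work well in experiments. Rigorous guarantees, such as those of Daniely and Granot [11], cover small depth and weights in general position. A worst-case guarantee at arbitrary depth is impossible under standard assumptions, since ReLU networks can implement pseudorandom functions even against real-valued queries [9].

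For attention, Bhattamishra et al. [6] recovered a single head. Wang et al. [19] and Kim and Kim [15] recovered one multi-head layer by repeating a token and interpolating a rational function of the repetition count. Wang et al. also recovered a single head followed by a biased ReLU FFN, by keeping the probes inside one affine region. They asked whether the two techniques can be combined. Zheng, Chen and Dong [20] later attacked one complete pre-normalized block.

Several recent attacks handle depth. Lin et al. [17] use inputs of large norm, which turn a pre-normalized SwiGLU stack into a sum of heads and neurons at leading order. They also describe an earlier version of this method with polynomial-time guarantees. Chen et al. [10] show that a long prefix of one token exposes a first-order sum over the heads of all layers, and they numerically extract random decoders from token queries. These attacks must separate the neurons of all layers from their sum, which requires non-degenerate FFN weights.

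This leaves a basic security question: *can the FFNs of a deep Transformer be chosen so as to resist extraction?* One would expect so, since a Transformer contains a deep ReLU network. We show that the attention layers between the FFNs act as a side channel. Each head exponentiates a linear function of its layer's hidden state, and duplicate-token probes inside one affine region reveal all these exponents exactly.

### 1.1 Our contributions

All running times are bit complexities. They are polynomial jointly in the depth, the widths, the number of heads and the bit length of the weights.

**Hidden-state extraction at any depth.** For every regular Transformer, we recover all attention layers in their correct order, and all hidden states on any chosen token (Theorem 2). Regularity does not require the neurons to be in general position. They may be parallel, cancel one another, or implement a cipher.

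**Extraction with worst-case FFNs.** For monotone FFNs, we obtain $(\varepsilon,\delta)$-functional equivalence under any distribution of sequences, and exact equivalence after at most one counterexample per neuron. For FFNs with live neurons and distinct affine pieces, we recover the whole canonical model exactly (Theorem 3). To our knowledge, these are the first polynomial-time guarantees for Transformers of unbounded depth that allow adversarially chosen neurons.

**A cryptographic separation.** We construct regular Transformers with monotone FFNs that no polynomial-time adversary can extract from length-one queries, unless one-way functions do not exist (Theorem 1). Our attack extracts these same models.

**Table 1.** Comparison with the closest results.

| Reference | Depth | Model | FFN weights | Guarantee |
|---|---|---|---|---|
| [19] | 1 | multi-head without FFN, or one head with ReLU FFN | extractable by a subroutine | exact arithmetic |
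| [15] | 1 | multi-head, bias-free ReLU | additional conditions | exact arithmetic |
| [17] and its predecessor | multi-layer | pre-norm, rotary, SwiGLU | non-degenerate | numerical; polynomial-time steps in the predecessor |
| [10] | 2, 3, 6 | pre-norm, rotary, SwiGLU, token inputs | random | numerical |
| Theorem 2 | any | residual, biased ReLU | arbitrary up to one gain per layer | exact hidden states |
| Theorem 3 | any | residual, biased ReLU | any monotone, or live with distinct pieces | full extraction |

As in [19], inputs are real vectors and there is neither normalization nor rotary encoding. Unlike [19], we use residual connections and vector outputs. The results are theoretical: the polynomials are large, the required precision is far beyond float64, and we report no experiments.

## 2 Preliminaries

### 2.1 Basic Definitions and Notation

**Definition 1 (Transformer).** Let $d,H\ge2$. Layer $l\in\{1,\dots,L\}$ has a set $\mathcal A_l$ of $H$ heads. Head $g$ has merged parameters $W_g,V_g\in\mathbb Q^{d\times d}$. On input $X=(x_1^0,\dots,x_N^0)$, the model computes

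$$y_i^l=x_i^{l-1}+\sum_{g\in\mathcal A_l}V_g\,\frac{\sum_j\exp\big((x_j^{l-1})^\top W_gx_i^{l-1}\big)\,x_j^{l-1}}{\sum_j\exp\big((x_j^{l-1})^\top W_gx_i^{l-1}\big)},\qquad x_i^l=G_l(y_i^l),$$

$$G_l(y)=y+C_l\,\mathrm{ReLU}(A_ly+b_l)+o_l .$$

The index $j$ ranges over $j\le i$ (causal attention) or over all positions (unmasked attention). Our results cover both. Each FFN has at most $m$ neurons, with rational weights and nonzero rows in $A_l$. The output is $f(X)=Ux_N^L$, where $U$ is a rational matrix of rank $d$.

Put $\bar V_l=\sum_{g\in\mathcal A_l}V_g$. On a one-token input $z$ we drop the position index, so $x^0=z$, $y^l=(I+\bar V_l)x^{l-1}$ and $x^l=G_l(y^l)$.

**Definition 2 (Patterns and Local Heads).** Write $J_l(D)=I+C_lDA_l$. A *pattern* is a tuple $(D_1,\dots,D_L)$ of diagonal $0/1$ matrices. It selects the *affine piece* $y\mapsto y+C_lD_l(A_ly+b_l)+o_l$ in layer $l$. Set $P_0=\Pi_0=I$ and, for $g\in\mathcal A_l$,

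$$P_l=J_l(D_l)P_{l-1},\qquad \widetilde W_g=P_{l-1}^\top W_gP_{l-1},\qquad \widetilde V_g=P_{l-1}^{-1}V_gP_{l-1},\qquad \Pi_l=\Big(I+\sum_{g\in\mathcal A_l}\widetilde V_g\Big)\Pi_{l-1}.$$

With the pattern frozen, the Jacobian of $z\mapsto x^l$ is $P_l\Pi_l$.

**Definition 3 (Regularity).** A Transformer is *regular* if the following hold.

- **(R1)** $J_l(D)$ is invertible for every diagonal $D$ with entries in $\{0,\frac12,1\}$.
- **(R2)** All $W_g$ are nonzero, and the $LH$ traces $\operatorname{tr}V_g$ are nonzero and distinct. In each layer, $I+\bar V_l$ is invertible, the $W_g$ have trivial common kernel, and only scalar matrices commute with all the $V_g$.
- **(R3)** For every pattern, the $\widetilde W_g$ are distinct, and $\widetilde W_g\Pi_{l-1}\ne\widetilde W_g\Pi_{k-1}$ whenever $g\in\mathcal A_l$ and $1\le k<l$.

**Definition 4 (Monotone FFN).** The map $G_l$ is *monotone* if $v^\top J_l(D)v>0$ for all $v\neq0$ and all diagonal $0/1$ matrices $D$.

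Monotonicity implies (R1). It holds whenever $\|C_l\|\,\|A_l\|<1$, as in invertible residual networks [3]. It also holds for $C_l=A_l^\top$ of any norm. We assume it only where stated.

### 2.2 Adversarial Goals and Assumptions

- **Known architecture.** The adversary knows $d,H,L,m$ and a number $n$ bounding all dimensions and the bit length of every weight.
- **Chosen inputs.** It may submit any sequence of rational vectors.
- **Finite precision.** Given $X$ and $\kappa$, the oracle returns some vector within $2^{-\kappa}$ of $f(X)$. The call costs $\kappa$ plus the total bit length of $X$.
- **Regularity.** The target satisfies Definition 3.

Following [8], $\widehat f$ is *$(\varepsilon,\delta)$-functionally equivalent* to $f$ on a distribution $S$ if $\Pr_{X\sim S}[\|f(X)-\widehat f(X)\|\le\varepsilon]\ge1-\delta$. We assume that the adversary can sample $S$ and that the samples have bit length at most $n$.

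The next proposition, proved in Appendix A, shows that regularity is a mild condition.

**Proposition 1 (Sufficient conditions for regularity).**

(a) *Write $W_g=K_g^\top Q_g$ and $V_g=O_g^\top R_g$ with $r\times d$ factors, where $Hr\ge d$, and start from arbitrary weights. Add an independent uniform element of $\{i\,2^{-\kappa-B}:1\le i\le2^B\}$ to each entry of these factors, and multiply each $C_l$ by one plus such an element. The result is regular with probability at least $1-2^{\mathrm{poly}(n)-B}$.*

(b) *Suppose that (R2) holds, the $W_g$ are invertible, the numbers $\operatorname{tr}(W_g^{-\top}W_g)$ are distinct, and the numbers $\prod_{k\le l}\det(I+\bar V_k)$ for $0\le l<L$ are distinct. Then the model is regular for every choice of FFNs satisfying (R1).*

In (b), the FFNs may be chosen with full knowledge of the attention weights.

**Bit lengths.** A rational object is *short* if its bit length is bounded by a fixed polynomial in $n$ and in the length of the current inputs. Products of $O(L)$ weight matrices are short, and so are their inverses. We write $\Lambda$ for computable bounds of the form $2^{\mathrm{poly}}$, which may change between occurrences. A rational with denominator at most $2^b$ can be recovered by continued fractions from an approximation with error below $2^{-2b-1}$. We call this *rounding*. We also use Kronecker substitution, in the following form.

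**Lemma 1 (Packing).** *Let $q_1,\dots,q_e$ have numerators and denominators of absolute value at most $2^b$, and let $M\ge2^{3b+3}$ be an integer. Then the $q_i$ can be computed from $\sum_iq_iM^{i-1}$ in polynomial time. In particular, the sum is nonzero unless all $q_i$ vanish.*

*Proof.* Dividing the sum by $M^{e-1}$ gives $q_e$ with error at most $2^{b+1}/M\le2^{-2b-2}$. Round, subtract, and repeat. □

Consequently, for rational $z$ and large enough $M=2^{\mathrm{poly}}$, the point

$$z+(M^{-1},\dots,M^{-d})\tag{1}$$

lies on no hyperplane whose coefficients obey a given polynomial bound on bit length.

## 3 From One-Layer Recovery to the Barriers of Depth

### 3.1 Prior One-Layer Recovery

Wang et al. [19] use two reductions. First, a length-one query bypasses the softmax, so the FFN can be extracted on its own. Second, on one perturbed token followed by $s$ copies of a base token, a multi-head layer returns a rational function of $s$ with one pole per head. Both reductions fail at large depth.

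### 3.2 Barrier I: Length-One Queries Can Be Pseudorandom

**Theorem 1 (Length-one hardness).** *Assume that one-way functions exist. There are a family of regular Transformers with $H=3$, public attention weights and $\|C_l\|\,\|A_l\|<1$, and a samplable distribution $S$ on one-token inputs, with the following property. No polynomial-time adversary restricted to length-one queries outputs a $(\frac14,\frac14)$-functionally equivalent model on $S$ with probability at least $\frac34$ for every member of the family. This holds even if the answers are exact.*

The proof is in Appendix B. An attack on worst-case FFNs therefore cannot begin by extracting the FFNs with attention switched off.

### 3.3 Barrier II: Stacked Heads Give No Rational Function

From the second layer on, the scores themselves depend on $s$. The response then consists of nested exponentials, interrupted by ReLU kinks whose locations are unknown. Moreover, whatever is learned inside one affine region is expressed in coordinates that depend on that region, and there may be exponentially many regions.

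## 4 Hidden-State Extraction via Exponential Atoms

### 4.1 Canonical Extraction Target

Freeze any pattern. By (R1) and (R2), each $y^l$ is then an invertible affine function of the token $z$. Each neuron's preactivation therefore vanishes on a hyperplane of token space, and this hyperplane has short coefficients. Let $\mathcal H$ be the set of these hyperplanes, over all neurons and all patterns.

A token is *generic* if it lies on no member of $\mathcal H$. A *cell* is a connected component of the set of generic tokens. A true preactivation is continuous and, at each point, equals a frozen one. It cannot vanish on a cell, so the true pattern is constant there. Using (1) with $z=0$, fix a generic *base token* $z^\circ$. A superscript $\circ$ marks quantities at $z^\circ$.

**Definition 5 (Canonical Representative).** Transform the target as follows.

1. For each neuron active at $z^\circ$, rewrite $\mathrm{ReLU}(t)$ as $t+\mathrm{ReLU}(-t)$.
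2. Use $(P^\circ_l)^{-1}x^l$ and $(P^\circ_{l-1})^{-1}y^l$ as hidden coordinates, and replace $U$ by $UP_L^\circ$.
3. Rescale each neuron so that its preactivation at $z^\circ$ is $-1$. Within each layer, merge neurons with equal preactivation functions by adding their output vectors, and delete those whose output vector is zero.

**Lemma 2.** *The canonical representative is a regular Transformer with short weights that computes $f$. At $z^\circ$ it has no active neuron, so $P_l=I$ there. Its hyperplanes belong to $\mathcal H$.*

*Proof.* Each step preserves the function and keeps the weights short. After step 1 the linear part of the FFN is $J_l(D_l^\circ)$, and step 2 turns it into $I$.

To a canonical pattern, associate the original pattern obtained from $D^\circ$ by flipping the neurons that were merged into its active neurons. This map is injective, and associated affine pieces correspond under the change of coordinates. The matrices $\widetilde W_g,\widetilde V_g,\Pi_l$ are unchanged, which gives (R3). The claim about $\mathcal H$ follows too. Condition (R2) is invariant under the change of coordinates. Finally, (R1) says that the average of the Jacobians of any two pieces is invertible, and this is inherited. □

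From now on, the target is its canonical representative. Its hidden states differ from the original ones by one invertible matrix per layer, independent of the input.

**Theorem 2 (Hidden-state extraction).** *For every regular Transformer, a deterministic polynomial-time algorithm exactly recovers $U$, all biases $o_l$, and all heads $(W_g,V_g)$ together with their layers. Given any rational token $z$, it also computes $x^1(z),\dots,x^L(z)$ exactly.*

This section proves the theorem up to one sign per hidden state. Section 5.2 removes the signs.

### 4.2 Attack Overview

We query many copies of $z$, followed by two tokens very close to $z$. All FFNs then act affinely, whatever their weights. To first order in the inverse number of copies, the $LH$ heads contribute additively. First-order additivity under a repeated prefix was shown by Chen et al. [10] for discrete tokens.

Inside an affine region more is true. Each head contributes an exact exponential, which we call an *atom*, and its exponent contains the hidden state. Prony's method separates the atoms. Since the attention weights do not depend on the region, they then serve as a reference frame in which different regions can be compared.

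### 4.3 Local Duplicate-Token Probes

Fix a generic rational token $z$, and use its pattern in Definition 2. Define

$$X_s(u,w)=(\underbrace{z,\dots,z}_{s},\ z+u,\ z+w),\qquad k_g=P_{l-1}^\top W_g\,x^{l-1}(z)\quad(g\in\mathcal A_l),$$

$$E_g(u,w)=\exp\big(u^\top(k_g+\widetilde W_gw)\big).$$

**Lemma 3 (Atom oracle).** *There are a computable $\rho\ge1/\Lambda$ and a map $\Phi(\tau,u,w)$, holomorphic and bounded by $1$ near the complex set $|\tau|\le\frac18$, $\|u\|,\|w\|\le\rho$, such that*

$$f(X_s(u,w))-f(z)=\Phi(1/s,u,w)$$

*for all $s\ge8$ and all real $u,w$ of norm at most $\rho$. Moreover, $\Phi(0,u,w)=UP_Lw$, and*

$$\partial_\tau\Phi(0,u,w)=UP_L\sum_{g}\widetilde V_gu\,E_g(u,w)+\varphi(u)+\psi(w)\tag{2}$$

*for some functions $\varphi,\psi$. The sum runs over all $LH$ heads.*

*Proof.* Attention forms convex combinations. Hence, for every $s$, one layer multiplies the largest deviation from the one-token trajectory of $z$ by at most $\Lambda$. The preactivations on that trajectory are short and nonzero. So for a small $\rho\ge1/\Lambda$, every position has the pattern of $z$.

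The $s$ copies of $z$ share one state. Write the states of the three kinds of position as $x^l(z)+P_l\xi_i$ for $i=0,1,2$. Initially $(\xi_0,\xi_1,\xi_2)=(0,u,w)$. The score of key $j$ for query $i$ is $\xi_j^\top(k_g+\widetilde W_g\xi_i)$ plus a term independent of $j$. The Jacobian of the FFN is absorbed into $P_l$. With masses $\mu_0=1$ and $\mu_1=\mu_2=\tau=1/s$, layer $l$ is therefore the update

$$\xi_i\ \leftarrow\ \xi_i+\sum_{g\in\mathcal A_l}\widetilde V_g\,\frac{\sum_j\mu_jE_g(\xi_j,\xi_i)\,\xi_j}{\sum_j\mu_jE_g(\xi_j,\xi_i)},\tag{3}$$

where $j\le i$ in the causal case. Let $\Phi$ be $UP_L$ times the final value of $\xi_2$.

Now allow complex arguments. While all $|E_g-1|\le\frac14$, the denominators have modulus at least $\frac34-\frac5{16}>\frac13$, and one update multiplies $\max_i\|\xi_i\|$ by at most $\Lambda$. Decreasing $\rho$ by a factor $2^{\mathrm{poly}}$ maintains this for all $L$ updates and gives $\|\Phi\|\le1$.

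At $\tau=0$ the triple remains $(0,u,w)$, each numerator in (3) is $0$, and each denominator is $1$. The derivatives in $\tau$ at $0$ therefore obey

$$\dot\xi_i\ \leftarrow\ \dot\xi_i+\sum_{g\in\mathcal A_l}\widetilde V_g\Big(\dot\xi_0+\sum_{j\ge1}E_g(\xi_j,\xi_i)\,\xi_j\Big),$$

with the same restriction on $j$. Thus $\dot\xi_0$ is always a function of $u$ plus a function of $w$. The only contributions to $\dot\xi_2$ that involve both variables are the terms $\widetilde V_guE_g(u,w)$. This proves (2). □

### 4.4 Exponential Atom Recovery

**Proposition 2 (Exact atom recovery).** *For a generic rational token $z$, the vector $f(z)$, the matrix $UP_L$ and the unordered set $\{(\widetilde W_g,\widetilde V_g,k_g)\}_g$ can be computed exactly in deterministic polynomial time.*

*Proof.* All these objects are short. One query and rounding give $f(z)$. Choose $M$ as in Lemma 1 for the remaining ones, and set

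$$v=(1,M,\dots,M^{d-1})^\top,\qquad v'=(1,M^d,\dots,M^{d(d-1)})^\top,$$

$$\beta_g=v^\top\widetilde W_gv',\qquad\omega_g=\widetilde V_gv.$$

By Lemma 1, (R2) and (R3), the $\beta_g$ are distinct and nonzero, and every $\omega_g$ is nonzero.

Consider the Taylor series of $\Phi(\tau,tv,t'v')$. The coefficient of $t'$ is $UP_Lv'$. By (2), for $j\ge1$ the coefficients of $\tau t^{j+1}t'^j$ and $\tau t^{j+2}t'^j$ are $UP_L/j!$ times

$$S_j=\sum_g\omega_g\beta_g^j\qquad\text{and}\qquad S'_j=\sum_g(v^\top k_g)\,\omega_g\beta_g^j,\tag{4}$$

respectively. We need these for $j\le2LH$, and they are short.

*Computing the coefficients.* Choose a short $\rho'>0$ with $\rho'\|v\|,\rho'\|v'\|\le\rho$. The function

$$h(\zeta_1,\zeta_2,\zeta_3)=\Phi(\zeta_1/8,\ \rho'\zeta_2v,\ \rho'\zeta_3v')$$

is bounded by $1$ on the unit polydisc. Interpolate it at $\nu$ nodes per variable. Use $\zeta_1=8/s$ for $64\le s<64+\nu$, and $\zeta_2,\zeta_3\in\{i/(8\nu):1\le i\le\nu\}$. Each sample is one oracle call, and all nodes lie in $[0,\frac18]$.

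For a function of one variable bounded by $1$ on the unit disc, Hermite's remainder formula bounds the interpolation error on $|\zeta|\le\frac18$ by

$$\tfrac87\left(\tfrac{1/4}{7/8}\right)^\nu\le2\cdot3^{-\nu}.$$

In particular, the interpolant is bounded by $2$ there. Treating the three variables in turn gives error at most $(1+2+4)\cdot2\cdot3^{-\nu}$ on the polydisc of radius $\frac18$. By Cauchy's estimate, a coefficient of total degree $e$ has error at most $14\cdot8^e3^{-\nu}$.

The bit lengths of the required coefficients do not depend on $\nu$, so a polynomial $\nu$ permits rounding. The interpolation weights are short, so polynomial oracle precision suffices.

*Separating the atoms.* Unpack $UP_L$ from $UP_Lv'$ and apply a left inverse to obtain (4). We now use Prony's method, as in [4]. Solve for a monic polynomial $q(\zeta)=\sum_iq_i\zeta^i$ of degree $LH$ such that

$$\sum_iq_iS_{i+j}=0\qquad(1\le j\le LH).$$

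These equations read $\sum_g\omega_gq(\beta_g)\beta_g^j=0$. By the Vandermonde determinant, their only solution is $q=\prod_g(\zeta-\beta_g)$. Factoring over $\mathbb Q$ takes polynomial time [16] and gives the $\beta_g$. Two Vandermonde systems from (4) then give $\omega_g$ and $v^\top k_g$. Lemma 1 unpacks $\widetilde W_g$, $\widetilde V_g$ and $k_g$. □

### 4.5 From Atoms to Hidden States

**Proposition 3 (Recovering the attention layers).** *The matrix $U$, the heads, the sets $\mathcal A_l$, the base trajectory and the biases $o_l$ can be computed exactly in polynomial time.*

*Proof.* Apply Proposition 2 at $z^\circ$. Since $P_l=I$ there, it returns $U$ and all triples $(W_g,V_g,k_g)$. Apply it again at $z^\circ+\sigma e_i$ for $i=1,\dots,d$, with $\sigma\ge1/\Lambda$ small enough to stay in the same cell. Match the heads by their traces.

On this cell, $k_g$ is affine in $z$ with Jacobian $W_g\Pi_{l-1}$, where $g\in\mathcal A_l$. We therefore learn this matrix for every head. Suppose that $\mathcal A_1,\dots,\mathcal A_{k-1}$ are known, so that $\Pi_{k-1}$ is known. By (R3), $\mathcal A_k$ consists of exactly those remaining heads whose Jacobian equals $W_g\Pi_{k-1}$. This determines all layers.

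By (R2), the equations $k_g=W_gx^{l-1}(z^\circ)$ for $g\in\mathcal A_l$ determine $x^{l-1}(z^\circ)$. The output determines $x^L(z^\circ)$. No neuron is active, so $o_l=x^l(z^\circ)-(I+\bar V_l)x^{l-1}(z^\circ)$. □

**Proposition 4 (Hidden-state readout).** *For any generic rational token, one can compute in polynomial time, for each $l$, one of the two pairs $\pm(x^l,P_l)$.*

*Proof.* Apply Proposition 2 and identify each head by $\operatorname{tr}\widetilde V_g=\operatorname{tr}V_g$. For layer $l$, find a nonzero rational solution $T$ of the linear system

$$V_gT=T\widetilde V_g\qquad(g\in\mathcal A_l).$$

The matrix $P_{l-1}$ is a solution, and $TP_{l-1}^{-1}$ commutes with every $V_g$ in the layer. By (R2), $T=\gamma P_{l-1}$ for a rational $\gamma\ne0$. The identity $T^\top W_gT=\gamma^2\widetilde W_g$ gives $\gamma^2$, and hence $\pm P_{l-1}$.

The equations $k_g=P_{l-1}^\top W_gx^{l-1}$ then give $x^{l-1}$ with the same sign, because the $W_g$ have trivial common kernel. Finally, $x^L$ and $P_L$ follow from $f(z)$, $UP_L$ and $U$. □

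### 4.6 Discussion

One readout uses $\nu^3+1$ queries of length at most $\nu+65$. It needs no knowledge of any neuron, and it does not pass through the earlier layers. Its result is exact, so errors do not accumulate between readouts. Every queried token is exponentially close to $z$, so the readout does not require inputs of large norm.

## 5 Extraction of Worst-Case FFNs

### 5.1 Partial Models and Agreement Certificates

A *partial model* is the canonical target with some neurons deleted. We mark its quantities with hats. Proposition 3 supplies the partial model with no neurons, and the attack adds true neurons one at a time. At most $Lm$ additions can occur.

Every affine piece of a partial model is an affine piece of the target, in the sense of Definition 2. Hence its pattern is also constant on cells. The two models *agree* at a generic token if $(x^l,P_l)=(\widehat x^l,\widehat P_l)$ for all $l$. Equivalently, they use the same affine piece in every layer. Agreement is thus a property of the cell, and it always holds at $z^\circ$.

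**Lemma 4 (Agreement certificate).** *Suppose that $(x^k,P_k)=\pm(\widehat x^k,\widehat P_k)$ at a generic token for each $k\le l$. Then all these signs are positive. In particular, one readout decides agreement.*

*Proof.* At the first negative sign we would have $J_k(D)=-J_k(\widehat D)$ for two $0/1$ matrices $D,\widehat D$. Then $J_k\big((D+\widehat D)/2\big)=0$, contradicting (R1). □

### 5.2 Stage I: Repairing the Model on a Token

Critical-point attacks [8] locate neurons by bisection on the output. We bisect on agreement of the hidden states instead. A neuron is then visible even if later layers undo its effect.

**Proposition 5 (Repair).** *Given a partial model and a rational token $z$, a deterministic polynomial-time procedure $\mathsf{Repair}(z)$ adds true neurons until the two models agree on a cell whose closure contains $z$.*

*Proof.* Take $z'$ as in (1), with $M$ so large that:

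1. $z'$ is generic;
2. $z'$ is closer to $z$ than any member of $\mathcal H$ not containing $z$;
3. $z'$ lies on no hyperplane spanned by $z^\circ$ and the nonempty intersection of two distinct members of $\mathcal H$.

All these hyperplanes have short coefficients, so $M=2^{\mathrm{poly}}$ suffices. By 1 and 2, $z$ lies in the closure of the cell of $z'$. By 3, no point of the segment $z(\lambda)=z^\circ+\lambda(z'-z^\circ)$, $0\le\lambda\le1$, lies on two distinct members of $\mathcal H$. If the models agree at $z'$, stop. Otherwise we find a missing neuron as follows.

*Bisection.* The segment meets $\mathcal H$ at rational parameters with denominators at most $2^b$, for a known polynomial $b$. These parameters are at least $2^{-2b}$ apart. Consider the grid consisting of $0$, $1$ and the odd multiples of $2^{-2b-2}$ between them. Every grid point gives a generic token, and consecutive grid points enclose at most one crossing.

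There is agreement at $0$ and disagreement at $1$. So $O(b)$ readouts find consecutive grid points $\lambda_-<\lambda_+$ with agreement at $\lambda_-$ and disagreement at $\lambda_+$.

*Isolating one neuron.* Let $l$ be the first layer whose readout at $\lambda_+$ differs from $\pm(\widehat x^l,\widehat P_l)$. By Lemma 4, the two models have the same input $y_+$ to this FFN at $\lambda_+$, and the same $P_{l-1}$. They also have the same input $y_-$ at $\lambda_-$. The difference

$$G_l(y)-\widehat G_l(y)=\sum_{j\text{ missing}}c_j\,\mathrm{ReLU}(a_j^\top y+b_j)$$

is zero near $y_-$ and is a nonzero affine map near $y_+$.

At most one neuron of layer $l$ changes sign between $\lambda_-$ and $\lambda_+$. Indeed, distinct canonical neurons of one layer have distinct zero sets, and with the earlier layers frozen, $y^l$ is an invertible affine function of the token. Two neurons vanishing at the crossing would thus give two distinct members of $\mathcal H$ through it. Consequently, near $y_+$,

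$$G_l(y)-\widehat G_l(y)=\sigma\,c_j(a_j^\top y+b_j),\qquad\sigma=\operatorname{sign}(a_j^\top y_++b_j),\tag{5}$$

for one missing neuron $j$.

*Reading the neuron.* The readout gives the affine piece

$$y\mapsto x^l+P_lP_{l-1}^{-1}(y-y_+)$$

of $G_l$ up to sign. Subtract the piece of $\widehat G_l$ from both candidates. For the correct sign, the linear part has rank one by (5). For the wrong sign it is $-J_l(D)-J_l(\widehat D)$, which has rank $d\ge2$ by (R1). We therefore know the map (5).

Its zero set, together with the normalization $a_j^\top y^l(z^\circ)+b_j=-1$, determines $(a_j,b_j)$. Then $\sigma$ and $c_j$ follow. Add this neuron and test $z'$ again. The loop ends after at most $Lm$ additions. □

*Proof of Theorem 2.* Proposition 3 gives the first assertion. After $\mathsf{Repair}(z)$, the hidden states of the two models coincide on a cell. By continuity they coincide at $z$, where we evaluate the partial model. □

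### 5.3 Stage II: From Sequences to Tokens

On a general sequence, the FFNs receive inputs produced by mixing several tokens. For monotone FFNs, we can reproduce any such input with a single token. One difficulty is that monotonicity holds in the original coordinates, which the adversary does not know.

**Lemma 5 (Inversion).** *Suppose that the original FFNs are monotone. Given a partial model, a layer $l$ and a rational $y$, one can compute in polynomial time a token $z$ with $\widehat y^l(z)=y$.*

*Proof.* It suffices to solve $\widehat G_k(y^*)=x$ exactly for a given rational $x$. We can then work backwards, using the invertibility of $I+\bar V_k$. All intermediate values are short, since they are images of $y$ under inverses of compositions of affine pieces.

The symmetric parts of the original matrices $J_k(D)$ are short and positive definite, so their eigenvalues are at least $1/\Lambda$. Let $B^*$ be a sufficiently large multiple of $(P^\circ_{k-1})^\top P^\circ_k$, formed from the original weights. Then $\|B^*\|\le\Lambda$, and $v^\top B^*Jv\ge\|v\|^2$ for the Jacobian $J$ of every canonical piece, including $J=I$. Integrating along segments gives

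$$(y_1-y_2)^\top B^*\big(\widehat G_k(y_1)-\widehat G_k(y_2)\big)\ge\|y_1-y_2\|^2.\tag{6}$$

Thus $B^*\widehat G_k$ is Lipschitz and strongly monotone, so $\widehat G_k$ is a bijection. The solution $y^*$ is short, because it solves the linear system of one piece.

Fix a small $\eta=2^{-\mathrm{poly}}$. We run the ellipsoid method on pairs $(B,q)\in\mathbb R^{d\times d}\times\mathbb R^d$, aiming at the unknown point $p^*=(B^*,B^{*\top}y^*)$. At a centre $(B,q)$ we either stop or produce a linear form $\ell$ vanishing there.

- If $B$ is singular, choose $v\ne0$ in its kernel and put $\ell(B',q')=v^\top B'v$. Then $\ell(p^*)\ge\|v\|^2=\|\ell\|$.
- Otherwise put $y_1=B^{-\top}q$. If $\|\widehat G_k(y_1)-x\|\le\eta$, stop. If not, put
$$\ell(B',q')=(B'^\top y_1-q')^\top\big(\widehat G_k(y_1)-x\big).$$

In the last case, let $\Delta=\|y_1-y^*\|\ge\eta/\Lambda$. By (6), $\ell(p^*)\ge\Delta^2$, while $\|\ell\|\le(\Lambda+\Delta)\Lambda\Delta$. So in both cases the half-space $\ell\ge0$ contains the ball of radius $\eta/(2\Lambda^3)$ about $p^*$.

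Given valid central cuts for a bounded convex set, the ellipsoid method encloses that set in an ellipsoid of any prescribed volume $2^{-\mathrm{poly}}$ in polynomial time [13, Theorem 3.2.1]. We prescribe a volume smaller than that of the ball, so the procedure must stop first. Then (6) gives $\|y_1-y^*\|\le\Lambda\eta$, and rounding gives $y^*$. □

**Proposition 6 (Synchronizing on a sequence).** *Suppose that the original FFNs are monotone. Given a partial model, a rational sequence $X$ and $\varepsilon>0$, a procedure $\mathsf{Sync}(X,\varepsilon)$ either adds a true neuron or certifies that all hidden states and outputs of the two models on $X$ are within $\varepsilon$. Its time is polynomial in $n$, the bit length of $X$ and $\log(1/\varepsilon)$.*

*Proof.* All states of both models on $X$ have norm at most $\Lambda$. On that ball, all sublayers are $2^{\mathrm{poly}}$-Lipschitz in the maximum norm over positions. We can therefore compute rational points $p_{l,i}$ within $2^{-\kappa}$ of $\widehat y_i^l$ in polynomial time. When evaluating a softmax, we subtract the largest score and discard negligible terms.

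Use Lemma 5 to find tokens $z_{l,i}$ with $\widehat y^l(z_{l,i})=p_{l,i}$, and run $\mathsf{Repair}$ on each of them. Suppose that no neuron is added. Then the hidden states of the two models coincide on every $z_{l,i}$, so $G_l(p_{l,i})=\widehat G_l(p_{l,i})$. The errors $\Delta_l=\max_i\|x_i^l-\widehat x_i^l\|$ then satisfy

$$\Delta_0=0,\qquad\Delta_l\le\Lambda\,(\Delta_{l-1}+2^{-\kappa}).$$

Taking $\kappa=\mathrm{poly}+\log_2(1/\varepsilon)$ proves the certificate. □

### 5.4 Recovering the Full Model

An FFN has *distinct pieces* if different $0/1$ matrices $D$ give different affine pieces. This excludes exact cancellations, such as three parallel neurons forming a very narrow bump. A neuron is *$p$-live* for a distribution on one-token inputs if its preactivation takes each strict sign with probability at least $p$.

**Theorem 3 (Extraction at any depth).** *Let the target be regular, and let $\eta>0$ be a failure probability. The conditions below refer to its original FFNs.*

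(a) *For every distribution on one-token inputs, a $(0,\delta)$-functionally equivalent model can be found in time $\mathrm{poly}(n,1/\delta,\log(1/\eta))$.*

(b) *Suppose that the FFNs are monotone. For every distribution on sequences, an $(\varepsilon,\delta)$-functionally equivalent model can be found in time $\mathrm{poly}(n,\log(1/\varepsilon),1/\delta,\log(1/\eta))$. Alternatively, suppose that the adversary receives a pair $(X,\varepsilon)$ with $\|f(X)-\widehat f(X)\|>\varepsilon$ whenever $\widehat f\not\equiv f$. Then it reaches $\widehat f\equiv f$ after at most $Lm$ pairs, each processed in polynomial time.*

(c) *Suppose that the FFNs have distinct pieces. If every neuron is $p$-live for a samplable distribution, the canonical representative can be recovered exactly in time $\mathrm{poly}(n,1/p,\log(1/\eta))$. If instead the FFNs are monotone, it can be recovered in deterministic polynomial time from value queries alone. In both cases $\widehat f\equiv f$ on sequences of every length.*

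*The output is always a Transformer with the same depth and number of heads, and with at most $m$ neurons per layer.*

*Proof.* Start from the partial model with no neurons.

For (a) and (b), we use the standard conversion of counterexamples into samples [1]. In each round, draw $\lceil\delta^{-1}\ln((Lm+1)/\eta)\rceil$ fresh samples. Apply $\mathsf{Repair}$ to each in case (a), and $\mathsf{Sync}$ in case (b). Stop after a round that adds no neuron.

There are at most $Lm+1$ rounds. A sample on which the error is too large forces an addition. Hence a model that fails the required equivalence survives a round with probability at most $\eta/(Lm+1)$, and a union bound applies. For the last assertion of (b), every counterexample makes $\mathsf{Sync}$ add a neuron.

For (c), the canonical FFNs also have distinct pieces, by the proof of Lemma 2. We claim that after $\mathsf{Repair}(z)$, every canonical neuron with positive preactivation at $z$ is present. Such a neuron is active on the cell where the models agree. There, the partial model uses the target's pattern with the missing neurons switched off. The pieces are equal, so the patterns are equal, which proves the claim.

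In the live case, each canonical neuron is positive with probability at least $p$. Running $\mathsf{Repair}$ on $\lceil p^{-1}\ln(Lm/\eta)\rceil$ samples therefore finds all of them, except with probability $\eta$.

In the monotone case, consider the points $y^l(z^\circ)\pm Re_i$. A neuron of layer $l$ with weight vector $a$ has preactivation $-1\pm Ra_i$ there. Since $a$ is short and nonzero, one of these values is positive for a suitable $R=2^{\mathrm{poly}}$. Pull all these points back to tokens by Lemma 5, run $\mathsf{Repair}$ on the tokens, and repeat until a pass adds nothing. In the last pass, the target's FFNs receive exactly the chosen points. By the claim, no neuron is missing. □

The models of Theorem 1 are regular and monotone, so parts (a) and (b) apply to them. The same oracle thus resists every efficient length-one attack and is extracted in polynomial time with duplicate tokens.

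## 6 Conclusions

In a regular residual Transformer with ReLU FFNs, depth does not conceal the intermediate computation. Duplicate-token probes expose the hidden states of every layer as exponents, and the attention weights fix the coordinates in which these states are read. Each FFN can then be attacked as a network with one hidden layer, even when their composition is pseudorandom.

**Future work.** For FFNs that are neither monotone nor live with distinct pieces, our guarantee covers only one-token inputs. The obstacle is that longer sequences may reach FFN inputs that no single token reaches. Normalization and rotary encoding also remain open for worst-case FFNs, because they destroy the exact exponential form (2).

## A Proof of the Regularity Proposition

*Proof of Proposition 1.* (a) Treat the entries of the attention factors and the gains $\gamma_l$ multiplying $C_l$ as variables. Regularity consists of at most $2^{\mathrm{poly}(n)}$ requirements. Each follows from the nonvanishing of a suitable entry or minor, which is a rational function of polynomial degree. By the Schwartz–Zippel lemma [18] and a union bound, it suffices to satisfy each requirement separately at one point.

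Set all $\gamma_l=0$. Then (R1) holds and every $P_l$ is $I$. The requirements that $W_g\ne0$, that two score matrices differ, and that traces are nonzero or distinct can each be met by matrices of rank at most one. The matrix $I+\bar V_l$ is invertible when all $V_g=0$.

Since $Hr\ge d$ and $d,H\ge2$, there are coordinate projections $Z_1,\dots,Z_H$ of rank at most $r$ with sum $I$ and with $Z_1\notin\{0,I\}$. Using them as score matrices gives a trivial common kernel. For the second part of (R3), use them as the value matrices of layer $k$, set all other value matrices to zero, and take $W_g\ne0$. Then $\Pi_{l-1}-\Pi_{k-1}=I$.

For the commutation requirement, take the value matrices $\Gamma TZ_hT^{-1}$, where $\Gamma=\operatorname{diag}(1,\dots,d)$. Since $Z_1$ is not scalar, a generic $T$ makes all off-diagonal entries of $TZ_1T^{-1}$ nonzero. A matrix commuting with all these value matrices commutes with their sum $\Gamma$, so it is diagonal. It also commutes with $TZ_1T^{-1}$, so it is scalar.

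(b) Replacing $W$ by $P^\top WP$ conjugates $W^{-\top}W$ and so preserves its trace. Hence the $\widetilde W_g$ are distinct. They are also invertible, and $\det\Pi_l=\prod_{k\le l}\det(I+\bar V_k)$. This gives the rest of (R3). □

## B Proof of the Length-One Hardness Theorem

The construction uses reversible computation [5] and a commutator recursion in the style of [2]. As in [9], we arrange that real-valued queries can be answered from Boolean ones.

*Proof of Theorem 1.* One-way functions yield a pseudorandom function $F:\{0,1\}^k\to\{0,1\}$ [12,14]. Write it as a NAND circuit whose constant gates hold the key. A *shear* adds to one coordinate a one-hidden-layer ReLU function of at most two other coordinates. Our shears have constant size and bounded weights. The inverse of a shear is a shear.

*The circuit.* Use a coordinate $x_i$ for each input and a coordinate $w_j$ for each gate. Let

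$$\chi(t)=\mathrm{ReLU}(3t-1)-\mathrm{ReLU}(3t-2).$$

A NAND gate with input coordinates $p,q$ adds $1-\chi(p+q-1)$ to its own coordinate. A constant gate adds its bit. Suppose that each $x_i$ starts within $\frac16$ of a bit $\bar x_i$ and that each $|w_j|<\frac16$. By induction, every wire ends within $\frac16$ of its Boolean value. So $\chi$ of the output wire equals $F(\bar x)$.

*Suppressing all other inputs.* Take a balanced binary tree with the following leaves:

- a leaf of value $\max\{0,1-6\operatorname{dist}(x_i,\{0,1\})\}$ for each $i$;
- a leaf of value $\max\{0,1-6|w_j|\}$ for each $j$;
- one leaf whose value is $\chi$ of the output wire after running the circuit.

Each leaf value can be added to a separate coordinate by shears that leave everything else unchanged. For the last leaf, run the circuit, add, and undo the circuit.

Give each internal node its own coordinate $r$. If its children have values $\beta'$ and $\beta''$, define its value as

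$$\beta=\phi(r+\beta'+\beta'')-\phi(r+\beta')-\phi(r+\beta'')+\phi(r),\qquad\phi(t)=\mathrm{ReLU}(t-1).$$

To add $\beta$ to a coordinate outside this subtree, move $r$ through the values $r,\ r+\beta',\ r+\beta'+\beta'',\ r+\beta''$ and back to $r$. At each of the four values, add or subtract $\phi$ as in the formula. This takes four recursive calls. The tree has logarithmic depth, so the total number of shears is polynomial.

Let $\Psi$ be the resulting map, which adds the root value to one further coordinate and changes nothing else. A node has value $0$ whenever one of its children does, whatever $r$ is. Hence the root value is $0$ if a leaf of the first two kinds vanishes. Otherwise it is a public function of the input and of $F(\bar x)$. So one query to $F$ evaluates $\Psi$ exactly at any rational point.

A node with $r=0$ and $\beta'=\beta''=1$ has value $1$. Thus the root value is $F(x)$ when $x$ is Boolean and all other coordinates are zero. Let $S$ be uniform on these inputs.

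*The Transformer.* Split each shear into a constant number of equal steps, so that each step is a residual FFN with $\|C\|\,\|A\|<1$. Write $\Psi=\Psi_L\circ\dots\circ\Psi_1$, and set

$$G_l(y)=2^l\,\Psi_l(2^{-l}y),\qquad U=2^{-L}I.$$

Passing from $\Psi_l$ to $G_l$ changes only the biases. Number the heads $g=1,\dots,3L$ and put $W_g=I+g\,e_1e_2^\top$. In layer $l$, use the value matrices

$$2l\operatorname{diag}(1,\dots,d),\qquad\big(l(d+1)+1\big)\mathbf 1\mathbf 1^\top,$$

and $I$ minus their sum. Then $I+\bar V_l=2I$, so the model computes $\Psi$ on one-token inputs.

The three traces in layer $l$ are $ld(d+1)$, $ld(d+1)+d$ and $-2ld(d+1)$. They are nonzero and distinct over all layers. Only scalars commute with the first two value matrices. Moreover, $\operatorname{tr}(W_g^{-\top}W_g)=d-g^2$, and the products of determinants are $2^{ld}$. By Proposition 1(b), the model is regular.

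*The reduction.* Suppose that an adversary as in the theorem exists. Simulate its oracle using $F$, and evaluate its output model on a fresh sample from $S$. Rounding the last coordinate to a bit predicts $F$ with probability at least $\frac34\cdot\frac34=\frac9{16}$. For a truly random function, the success probability is at most $\frac12+\mathrm{poly}(k)2^{-k}$. This contradicts pseudorandomness. □
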